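# INDEX2SORT BY SYMMETRY: A SHORT PROOF THAT STATIC INDEXES SORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem on Index2Sort: a static index with expected construction time $\mathcal{O}(nC(n))$ and expected rank query time $\mathcal{O}(Q(n))$ yields a sorting algorithm with expected time $\mathcal{O}(nC(n)+nQ(n))$. The original proof couples the algorithm to a tie-broken variant, imports the exact distribution of its bucket sizes, and computes a second moment with binomial identities. We replace these three steps with one observation: if at most one of $m+1$ symmetric candidates can win, each wins with probability at most $1/(m+1)$. The proof uses no external probabilistic result. It applies to the unchanged algorithm, with duplicate keys, any split ratio, and any quadratic-time bucket sorter. We also recover the four companion theorems of the original paper.

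## 1 INTRODUCTION

A static index answers rank queries on an array that is already sorted. Anonymous (n.d.), which we call *the original paper*, showed that any such index can also be used to sort. Its algorithm, Index2Sort, recursively sorts a random sample, indexes the sample, and uses rank queries to drop the other keys into the gaps between sample values. Combined with the learned index of Croquevielle et al. (2025), it sorts in expected linear time under mild distributional assumptions.

The algorithm is simpler than its analysis. The one difficult step is to show that the squared bucket sizes have linear expected sum. The original paper first dominates the buckets by those of a second procedure that breaks ties. It then quotes the distribution of a bucket size from Frazer & McKellar (1970), and evaluates the second moment by repeated use of the hockey-stick identity.

This suggests two questions. Is the distribution of a bucket size needed? And must duplicates be handled by a separate argument? The answer to both is no. We count pairs of keys that share a bucket, and bound the probability for each pair by symmetry. Pair counting and this kind of symmetry argument are both classical (Section 4). Our contribution is to arrange them into a complete proof of the theorem:

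- **No distributional calculation.** We need no binomial coefficients, no tail estimates, and no sum over bucket sizes or distances between keys.
- **No tie-breaking.** One event covers distinct and repeated keys alike.
- **No loss of strength.** The algorithm and hypotheses are unchanged, and the second-moment bound keeps its leading constant.

Section 2 fixes conventions. Section 3 recalls the algorithm and proves the main theorem in full. Sections 4 to 6 cover related work, limitations, and conclusions. Appendix A proves the companion theorems and is not needed for the main one.

## 2 PRELIMINARIES

**Sorting.** The input is an array of $n$ real numbers, possibly with repetitions. We write $\boldsymbol{u}'$ for the sorted version of an array $\boldsymbol{u}$. Comparisons and array accesses take constant time, and a uniform shuffle takes linear time.

**Indexing.** A static index is built from a sorted array. Given $q$, it returns $\operatorname{rank}(q)$, the number of entries smaller than $q$. Unless a data distribution is specified, its expected-time bounds hold for every array and query, over its own random choices. As in the original proof, the cost functions $C\ge 0$ and $Q\ge 1$ are non-decreasing in the array length. Operations on arrays of bounded length cost $\mathcal{O}(1)$.

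**Data Distribution and Distribution Shift.** Let $\mathfrak{X}$ be a class of distributions. A sequence is an *$(\mathfrak{X},\delta)$-sample* if its entries are independent, their distributions belong to $\mathfrak{X}$, and any two of these distributions are within total variation distance $\delta$. The case $\delta=0$ is i.i.d. sampling.

## 3 METHOD: ANALYSIS BY SYMMETRY

Section 3.1 recalls the algorithm, Section 3.2 gives the theorems and the main proof, and Section 3.3 records consequences. The algorithm and all five theorems are from the original paper, whose theorem numbers we keep.

### 3.1 The Algorithm

Fix a split ratio $\alpha\in(0,1)$ and a threshold $\tau\geq 1$. Hidden constants may depend on both. Shuffle the input once, and call the result $x_1,\dots,x_n$. Then run the following procedure on the prefix $x_1,\dots,x_\ell$, starting with $\ell=n$.

If $\ell<\tau$, sort directly. Otherwise:

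1. Put $m=\lfloor\alpha\ell\rfloor$, $\boldsymbol{u}=[x_1,\dots,x_m]$, and $\boldsymbol{v}=[x_{m+1},\dots,x_\ell]$.
2. Obtain $\boldsymbol{u}'$ recursively.
3. Build an index on $\boldsymbol{u}'$.
4. Query the rank of every entry of $\boldsymbol{v}$.
5. With $u'_0=-\infty$ and $u'_{m+1}=+\infty$, an entry $v$ of rank $k$ satisfies $u'_k<v\le u'_{k+1}$. If $v=u'_{k+1}$, put it in the *point bucket* for that value. Otherwise put it in the *range bucket* for the open interval $(u'_k,u'_{k+1})$. Sort each range bucket by any method that takes $\mathcal{O}(b^2)$ time on $b$ keys. Concatenate all buckets from left to right to obtain $\boldsymbol{v}'$.
6. Merge $\boldsymbol{u}'$ and $\boldsymbol{v}'$.

The output is sorted, since the buckets are in order and each point bucket holds a single value. We refer to a call with $\ell\ge\tau$, excluding its recursive subcall, as a *round* of length $\ell$. The round lengths are not random, and they sum to at most $n+\alpha n+\alpha^2n+\dots=n/(1-\alpha)$.

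### 3.2 Theorems on Complexity

**Fundamental Theorem.**

**Theorem 3.1.** *Suppose a static index on $n$ keys has expected construction time $\mathcal{O}(nC(n))$ and expected rank query time $\mathcal{O}(Q(n))$. Then, on every input of length $n$, Index2Sort takes expected time $\mathcal{O}(nC(n)+nQ(n))$.*

*Proof.* Consider a round of length $\ell$. Call an ordered pair $(i,j)$ of distinct positions in $\{m+1,\dots,\ell\}$ a *collision* if $x_i\le x_j$ and the two keys share a range bucket. Let $Z$ be the number of collisions. A range bucket of size $b$ contains at least $b(b-1)/2$ collisions, so steps 1, 5 and 6 cost $\mathcal{O}(\ell+Z)$.

Fix $i$ and $j$, and call the $m+1$ positions $1,\dots,m,j$ *candidates*. Say that candidate $s$ *wins* if $x_s\ge x_i$ and no other candidate holds a value in the closed interval $[x_i,x_s]$.

- At most one candidate wins: of two winners $s,t$ with $x_t\le x_s$, the value $x_t$ would lie in $[x_i,x_s]$.
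- All candidates win with the same probability: swapping the entries of two candidates fixes $x_i$ and preserves the distribution of the shuffle.
- If $(i,j)$ is a collision, then $j$ wins: the interval of a range bucket contains none of $x_1,\dots,x_m$.

Thus $(i,j)$ is a collision with probability at most $1/(m+1)$. Since $m+1>\alpha\ell$,

$$\mathbb{E}[Z]\;\le\;\frac{(\ell-m)^2}{m+1}\;\le\;\frac{\ell}{\alpha}.\tag{1}$$

So steps 1, 5 and 6 take expected time $\mathcal{O}(\ell)$. Given the shuffle, the indexed array and the queries are fixed, so steps 3 and 4 take expected time $\mathcal{O}(\ell C(n)+\ell Q(n))$. The round lengths sum to $\mathcal{O}(n)$, and the shuffle and base case cost $\mathcal{O}(n)$. The theorem follows. □

**Under Distributional Assumptions.** The proof shows that the work outside the index has expectation $\mathcal{O}(n)$ on *every* input. Assumptions on the data therefore matter only to the index. This gives the next two theorems (Appendix A.1).

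**Theorem 3.2.** *Suppose the index bounds in Theorem 3.1 are known only when the keys and the query are drawn i.i.d. from a distribution $\chi\in\mathfrak{X}$. Then Index2Sort takes expected time $\mathcal{O}(nC(n)+nQ(n))$ on $n$ i.i.d. draws from $\chi$.*

**Theorem 3.3.** *Suppose an index has expected construction time $\mathcal{O}(nC(n,\delta))$ and expected query time $\mathcal{O}(Q(n,\delta))$ whenever its $n$ keys, before sorting, and the query together form an $(\mathfrak{X},\delta)$-sample. Then Index2Sort takes expected time $\mathcal{O}(nC(n,\delta)+nQ(n,\delta))$ on an $(\mathfrak{X},\delta)$-sample of length $n$.*

**Handling Approximate Rank Queries.** For ranks with error at most $\varepsilon$, the original paper gives two versions of step 5:

- (i) Group $\boldsymbol{v}$ by approximate rank, insert the keys in that order into a finger search tree that stores distinct values with their multiplicities, and read out the tree. This adapts an algorithm of Bai & Coester (2023).
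- (ii) Correct each rank by exponential search, and continue as before.

**Theorem 3.4.** *Suppose the index in Theorem 3.1 returns ranks with error at most $\varepsilon$. With either version of step 5, Index2Sort takes expected time $\mathcal{O}(nC(n)+nQ(n)+n\log(\varepsilon+1))$.*

Version (ii) reduces to Theorem 3.1. Version (i) follows from the same symmetry argument with up to $2\varepsilon+1$ winners (Appendix A.2).

**Worst-Case Complexity.** The last theorem uses only the fact that each entry is bucketed at most once (Appendix A.3).

**Theorem 3.5.** *Suppose the index bounds in Theorem 3.1 hold in the worst case. Suppose also that a bucket of size $b$ is sorted in worst-case time $\mathcal{O}(R(b))$, where $R\ge0$ and $R(a+b)\ge R(a)+R(b)$. Then Index2Sort takes worst-case time $\mathcal{O}(nC(n)+nQ(n)+R(n))$.*

### 3.3 Derived Guarantees

**Learned Indexes.** The applications in Table 1 of the original paper combine Theorems 3.1 to 3.3 with bounds for particular indexes, so they all carry over. In particular, an index with $C=Q=1$ on i.i.d. data gives expected linear-time sorting of such data.

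**Constant Factors.** Let $b_0,\dots,b_m$ be the range bucket sizes in one round. We have $\sum_k b_k^2\le(\ell-m)+2Z$, so the first inequality in (1) gives

$$\mathbb{E}\Big[\sum_k b_k^2\Big]\le\frac{(1-\alpha)(2-\alpha)}{\alpha}\,\ell+\mathcal{O}(1).$$

This is the leading constant in Equation (59) of the original paper.

**The Exact Second Moment.** For distinct keys, $\sum_k b_k^2=(\ell-m)+2Z$, and $(i,j)$ is a collision exactly when $j$ wins. Some candidate wins unless $x_i$ is the largest of the $m+2$ keys involved. Hence $j$ wins with probability $\frac{m+1}{m+2}\cdot\frac1{m+1}=\frac1{m+2}$, and

$$\mathbb{E}\Big[\sum_k b_k^2\Big]=(\ell-m)+\frac{2(\ell-m)(\ell-m-1)}{m+2}=\frac{(\ell-m)(2\ell-m)}{m+2}.$$

This is the identity that the original paper derives in its Equations (3) to (15). Our proof of Theorem 3.1 does not need it.

## 4 RELATED WORK

Section 4.1 compares our proof with other ways to bound the buckets. Section 4.2 credits the ideas that it uses.

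### 4.1 Sample-Based Sorting and Bucket Sizes

Partitioning by a sorted random sample goes back to Samplesort (Frazer & McKellar, 1970). The only earlier proof of Theorem 3.1 that we know is in Appendix A.1 of the original paper. We keep its separation of index costs from other costs, and we sum over rounds as its informal outline does. Table 1 lists the differences.

| Task | Original proof | This proof |
|---|---|---|
| Duplicates | Coupling with tie-broken buckets | No separate step |
| Probability | Bucket size distribution, quoted from Frazer & McKellar | At most one of $m+1$ symmetric candidates wins |
| Second moment | Three binomial sums and their simplification | Number of pairs times $1/(m+1)$ |
| Recursion | Induction with two cases | Sum of round lengths |

Table 1: The ingredients of the two proofs.

Two other standard methods could supply the bucket bound. One is the moment bound of Clarkson & Shor (1989) for geometric random sampling, a general theorem that contains the difficulty. The other is elementary, and resembles the analysis of gaps in skip lists (Pugh, 1990). One fixes a sorted order, shows that a run of $d$ keys misses the sample with probability exponentially small in $d$, and sums over all runs. That argument needs an estimate for sampling without replacement and a series over $d$. We avoid both by naming keys by their *shuffled* positions, so that all pairs have the same collision probability.

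Turkcan (2026) uses a deterministic reduction from sorting to rank queries in order to sort $X+Y$. For $N$ keys and a parameter $t$, it spends $\mathcal{O}(t)$ queries per key and $\mathcal{O}(N\log N/t)$ additional time, so it addresses a different trade-off.

### 4.2 Pair Counting and Backwards Analysis

Bounding squared bucket sizes by counting colliding pairs is familiar from perfect hashing (Fredman et al., 1984). Adding one element to a sample and then using the symmetry of the enlarged sample is a form of backwards analysis (Seidel, 1993). Chan (1998) used it to shorten the proof of a sampling lemma for minimum spanning trees.

The closest predecessor is the sampling lemma of Gärtner & Welzl (2001). Its basic example says that, among $N$ distinct keys, on average $(N-m)/(m+1)$ lie below the minimum of a random $m$-subset. Our winner argument applies that idea to the keys at or above $x_i$, once for each $i$, with the event chosen so that ties need no treatment. The version with several winners corresponds to the $d$-smallest number problem discussed by Gärtner et al. (2016). We claim no new sampling principle, and our proofs invoke none of these results.

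## 5 LIMITATIONS AND FUTURE WORK

We simplify the analysis and do not make the algorithm faster. Pair counting gives less information than the full distribution of Frazer & McKellar (1970). In particular, it does not by itself give exponential tail bounds. It would be useful to have an equally short proof that the work outside the index is linear with high probability.

## 6 CONCLUSION

Two keys in a given order share a range bucket with probability at most $1/(m+1)$. This bound follows from the symmetry of the initial shuffle, holds in the presence of duplicates, and is all the probability that the main theorem on Index2Sort requires.

## REFERENCES

Anonymous. Index2Sort: Sorting algorithm using static index data structure. Manuscript under double-blind review, n.d.

Xingjian Bai and Christian Coester. Sorting with predictions. *Advances in Neural Information Processing Systems*, 2023.

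Timothy M. Chan. Backwards analysis of the Karger–Klein–Tarjan algorithm for minimum spanning trees. *Information Processing Letters*, 1998.

Kenneth L. Clarkson and Peter W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.

Luis Alberto Croquevielle, Guang Yang, Liang Liang, Ali Hadian, and Thomas Heinis. Beyond logarithmic bounds: Querying in constant expected time with learned indexes. In *International Conference on Database Theory*, 2025.

W. Donald Frazer and Archie C. McKellar. Samplesort: A sampling approach to minimal storage tree sorting. *Journal of the ACM*, 1970.

Michael L. Fredman, János Komlós, and Endre Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *Journal of the ACM*, 1984.

Bernd Gärtner and Emo Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.

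Bernd Gärtner, Johannes Lengler, and May Szedlák. Random sampling with removal. In *Symposium on Computational Geometry*, 2016. arXiv:1512.04226.

Leo J. Guibas, Edward M. McCreight, Michael F. Plass, and Janet R. Roberts. A new representation for linear lists. In *ACM Symposium on Theory of Computing*, 1977.

William Pugh. Skip lists: A probabilistic alternative to balanced trees. *Communications of the ACM*, 1990.

Raimund Seidel. Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*. Springer, 1993.

Mehmet Kerem Turkcan. Sorting $X+Y$ in sublogarithmic time per output on the real RAM. arXiv:2612.23732, 2026.

## A PROOFS OF THE COMPANION THEOREMS

### A.1 Proof of Theorems 3.2 and 3.3

We bound the two parts of the cost separately.

For the work outside the index, condition on the input. By (1), summed over rounds, the conditional expectation is $\mathcal{O}(n)$, with a constant that does not depend on the input.

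For the work of the index, condition instead on the shuffling permutation. It is independent of the input, so $x_1,\dots,x_n$ is still an $(\mathfrak{X},\delta)$-sample. The same is then true of $x_1,\dots,x_m,x_j$ for each $j>m$. By hypothesis, steps 3 and 4 of a round of length $\ell$ take expected time $\mathcal{O}(\ell C(n,\delta)+\ell Q(n,\delta))$.

Summing over rounds and adding the two expectations proves Theorem 3.3. Theorem 3.2 is the case $\delta=0$. □

### A.2 Proof of Theorem 3.4

Only step 5 changes, so it suffices to show that it takes expected time $\mathcal{O}(\ell+\ell\log(\varepsilon+1))$ in a round of length $\ell$. Approximate ranks lie in $\{0,\dots,m\}$, and we may take $\varepsilon$ to be an integer.

**Version (ii).** Each exponential search costs $\mathcal{O}(1+\log(\varepsilon+1))$. The ranks are then exact, and (1) applies.

**Version (i).** Grouping the keys and reading out the tree cost $\mathcal{O}(\ell)$. We use the standard guarantee for finger search trees (Guibas et al., 1977): finding or inserting a key takes amortized time $\mathcal{O}(\log(d+2))$ when $d$ stored keys lie between it and the previously accessed key.

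For $m<i\le\ell$, let $H_i$ be the number of distinct values $y$ in $\boldsymbol{v}$ such that

$$y\ge x_i\quad\text{and}\quad\operatorname{rank}(y)\le\operatorname{rank}(x_i)+2\varepsilon,$$

where the ranks are exact ranks in $\boldsymbol{u}'$. A value $y\ge x_i$ inserted no later than $x_i$ has approximate rank at most that of $x_i$, so it is counted by $H_i$.

Suppose $x_i$ is inserted immediately after $x_h$. The stored keys between them are counted by $H_i$ if $x_i\le x_h$, and by $H_h$ otherwise. Hence all insertions together cost $\mathcal{O}(\sum_i\log(H_i+2))$.

It remains to bound $\mathbb{E}[H_i]$. Apart from $x_i$ itself, $H_i$ counts two kinds of values.

- *Values that occur in $\boldsymbol{u}$.* Distinct such values have distinct ranks, so there are at most $2\varepsilon+1$ of them.
- *Values $x_j$, with $j\ne i$, that do not occur in $\boldsymbol{u}$.* For these, $[x_i,x_j]$ contains exactly $\operatorname{rank}(x_j)-\operatorname{rank}(x_i)\le2\varepsilon$ entries of $\boldsymbol{u}$.

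For the second kind, fix $j$ and take the candidates $1,\dots,m,j$ again. Now let $s$ win if $x_s\ge x_i$ and at most $2\varepsilon$ other candidates hold values in $[x_i,x_s]$. There are at most $2\varepsilon+1$ winners, because the interval of a largest winner contains the values of all the others. By symmetry, $j$ wins with probability at most $(2\varepsilon+1)/(m+1)$. Since $j$ wins whenever $x_j$ is of the second kind,

$$\mathbb{E}[H_i]\le1+(2\varepsilon+1)+\ell\cdot\frac{2\varepsilon+1}{m+1}=\mathcal{O}(\varepsilon+1).$$

Jensen's inequality gives $\mathbb{E}[\log(H_i+2)]=\mathcal{O}(1+\log(\varepsilon+1))$. Summing over $i$ completes the proof. □

### A.3 Proof of Theorem 3.5

Apart from sorting its range buckets, a round of length $\ell$ costs $\mathcal{O}(\ell C(n)+\ell Q(n))$ in the worst case. These costs, with the shuffle and the base case, sum to $\mathcal{O}(nC(n)+nQ(n))$.

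The position sets $\{m+1,\dots,\ell\}$ of different rounds are disjoint. So the sizes $b$ of all range buckets, over all rounds, sum to at most $n$. Since $R$ is nonnegative and superadditive, $\sum R(b)\le R(n)$. □
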